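# QUASICONCAVITY OR A POTENTIAL: CONSTRAINED EQUILIBRIA OF NONDEGENERATE ANALYTIC TWO-PLAYER GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a two-player game with real analytic payoffs on open convex sets, whose mixed Hessians have rank at least four everywhere. We prove that it has a pure Nash equilibrium on every pair of compact convex subsets if and only if each payoff is quasiconcave in its owner's strategy or the game has a continuous ordinal potential. For $C^2$ zero sum games, a weaker nondegeneracy condition gives a converse to Sion's minimax theorem.

## 1. INTRODUCTION

Barron, Goebel and Jensen [1] study a regularized form of the best response dynamics of Hofbauer and Sorin [11], for a continuous zero sum payoff $U(x,y)$ on a product of compact convex sets. They take $U$ to be quasiconcave in $x$ and quasiconvex in $y$, so that Sion's theorem [17] gives
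$$\max_x\min_y U(x,y)=\min_y\max_x U(x,y). \tag{1.1}$$
In [1, Remark 2.13] they point out that their argument uses only (1.1) and certain properties of the best response maps, and that other payoffs may have these too.

Quasiconcavity-quasiconvexity, however, has a feature that (1.1) lacks: it survives when the players are confined to smaller convex sets. Which other payoffs have a saddle point under every such constraint? Since [1] ends by turning to nonzero sum games, we ask the same about pure Nash equilibria.

Two classical hypotheses guarantee an equilibrium under all compact convex constraints. One is quasiconcavity of each continuous payoff in its owner's strategy, by the theorem of Debreu, Fan and Glicksberg [3, 4, 6]. The other is a continuous ordinal potential, in the sense of Monderer and Shapley [14]. Concave games and potential games are also standard settings for best response dynamics; see [5] for recent results.

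Our aim is to show that, once the players interact in enough directions, there is no third possibility. Theorem 2.10 concerns two real analytic payoffs on a product of open convex sets, with mixed Hessians of rank at least four everywhere. If the game has an equilibrium on every pair of line segments, then it is quasiconcave or it has a continuous ordinal potential on its whole domain. For $C^\infty$ payoffs and a weaker rank condition, Theorem 2.6 gives the same alternative with a local potential. For $C^2$ zero sum games a still weaker condition suffices and only the first possibility remains (Theorem 2.4). Among such payoffs, the class treated in [1] is the largest one in which any dynamics could find a saddle point under all convex constraints.

There is a large literature on sufficient conditions for (1.1); see [8] and its references. Shapley [16] showed that a matrix has a saddle point if all its $2\times2$ submatrices do. The closest necessity results known to us let the payoff vary. Mosconi [15] characterizes, for payoffs concave in one variable, the failure of (1.1) after a concave perturbation. In [12, Theorem 7.1], requiring the minimax equality in all finite games forces a betweenness property on the evaluation of lotteries. Gopalakrishnan, Marden and Wierman [7] prove that cost sharing rules which guarantee pure equilibria in a whole class of games must produce potential games. Here a single game is fixed and only the constraints vary.

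The proof starts from the fact that a player who is not quasiconcave is sometimes tied between the two ends of a segment. If no such tie can be turned into matching pennies, then two families of lines must meet each other. Projective geometry makes the lines concurrent, and their common point defines an integrable Pfaffian equation whose solution is a local potential. We do not continue this potential analytically. We continue its level foliation instead, and use Haefliger's theorem on analytic foliations to recover a global function.

The examples in Section 3 show that neither the rank conditions nor analyticity can be dropped. The last section gives a three-player game that has equilibria on all segments, although it is not quasiconcave and has no potential.

## 2. FROM EQUILIBRIA TO A POTENTIAL

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty, open and convex, and let $u,v:X\times Y\to\mathbb R$ be at least $C^2$. Subscripts denote partial derivatives. An *equilibrium* on a nonempty set $A\times B\subset X\times Y$ is a point $(x,y)\in A\times B$ with
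$$u(x,y)=\max_A u(\cdot,y),\qquad v(x,y)=\max_B v(x,\cdot).$$
The game is *quasiconcave* if all the functions $u(\cdot,y)$ and $v(x,\cdot)$ are quasiconcave. A function $\Phi$ is an *ordinal potential* if, for all $x,x',y,y'$,
$$\begin{aligned}\operatorname{sign}\big(\Phi(x',y)-\Phi(x,y)\big)&=\operatorname{sign}\big(u(x',y)-u(x,y)\big),\\ \operatorname{sign}\big(\Phi(x,y')-\Phi(x,y)\big)&=\operatorname{sign}\big(v(x,y')-v(x,y)\big).\end{aligned}$$
We study the following condition.

**(S)** *There is an equilibrium on $I\times J$ for all compact segments $I\subset X$ and $J\subset Y$.*

**Definition 2.1.** A point is *regular* if $u_x\ne0$ and $v_y\neq0$ there. At such a point put $E=\ker u_x$ and $F=\ker v_y$. The *reduced forms* $L_u,L_v$ are the restrictions of the bilinear forms $u_{xy},v_{xy}$ to $E\times F$.

For $C^\infty$ payoffs, a *local potential* is a $C^\infty$ function $\Phi$, on a nonempty open set of regular points, such that $\Phi_x=\rho u_x$ and $\Phi_y=\sigma v_y$ for positive functions $\rho,\sigma$.

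Passing to the reduced form lowers the rank by at most two. Near a regular point, $(y,u)$ is part of a coordinate system. A local potential can therefore be written locally as $\Phi=\Psi(y,u)$, where $\Psi=\Psi(y,c)$ has $\Psi_c=\rho>0$. The same holds with $(x,v)$, so $\Phi$ is an ordinal potential on small boxes. Computing $\Phi_{xy}$ on $E\times F$ in two ways, and then computing $\Phi_y$, we find
$$L_u=aL_v,\qquad u_y-av_y=P(y,u), \tag{2.1}$$
where $a=\sigma/\rho$ and $P=-\Psi_y/\Psi_c$. We will obtain a potential by deriving (2.1) from (S).

Call $(x,x',y)$ a *tie* if $u(x,y)=u(x',y)>u(z,y)$ for all $z$ in the open segment $(x,x')$, and
$$u_x(x,y)\cdot(x'-x)<0<u_x(x',y)\cdot(x'-x). \tag{2.2}$$

**Lemma 2.2.** *Suppose that some $u(\cdot,y)$ is not quasiconcave, and let $G\subset X\times Y$ be open and dense. Then there is a tie $(x_0,x_0',y_0)$ with an open neighborhood $A\times A'\times B$ such that $(A\cup A')\times B\subset G$, and every $(x,x',y)\in A\times A'\times B$ with $u(x,y)=u(x',y)$ is a tie.*

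*Proof.* On some segment, $u(\cdot,y)$ has an interior value smaller than both end values. By Sard's theorem in one variable, its restriction to the segment has a regular value $c$ strictly between that interior value and the smaller end value. The component of $\{u(\cdot,y)<c\}$ containing the interior point has endpoints that form a tie.

The set $T$ of ties is relatively open in $\{u(x,y)=u(x',y)\}$, since (2.2) controls the segment near its ends and compactness controls the rest. By (2.2) and the implicit function theorem, both projections $(x,x',y)\mapsto(x,y)$ and $(x,x',y)\mapsto(x',y)$ are open maps on $T$. The two preimages of $G$ are thus open and dense in $T$. Take a tie in their intersection. $\square$

The next lemma is the only place where (S) is used.

**Lemma 2.3.** *Assume (S), let $(x,x',y)$ be a tie, and put $d=u_y(x,y)-u_y(x',y)$. Then no $w\in\mathbb R^m$ satisfies*
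$$d\cdot w>0,\qquad v_y(x,y)\cdot w<0<v_y(x',y)\cdot w. \tag{2.3}$$
*In particular, $d$, $v_y(x,y)$ and $v_y(x',y)$ are linearly dependent. If the last two are independent and $d=a\,v_y(x,y)-a'v_y(x',y)$, then $a\ge0$.*

*Proof.* Given such a $w$, take $I=[x,x']$ and $J=[y-\varepsilon w,y+\varepsilon w]$ with $\varepsilon>0$ small. By the definition of a tie, every best response in $I$ to a point of $J$ is an endpoint. By (2.3), each arrow in
$$x\ \to\ y-\varepsilon w\ \to\ x'\ \to\ y+\varepsilon w\ \to\ x$$
leads to the unique best response. So there is no equilibrium on $I\times J$, contrary to (S).

If the three vectors were independent, (2.3) would have a solution. If $a<0$ in the last statement, we would obtain a solution by prescribing $v_y(x,y)\cdot w=-1$ and taking $v_y(x',y)\cdot w$ small and positive. $\square$

This already settles the zero sum case $u=U$, $v=-U$.

**Theorem 2.4.** *Let $U$ be $C^2$, and suppose that the regular points with $L_U\neq0$ are dense in $X\times Y$. Then $U$ has a saddle point on every product of nonempty compact convex subsets if and only if it is quasiconcave in $x$ and quasiconvex in $y$. For the necessity, (S) is enough.*

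*Proof.* Sufficiency is Sion's theorem. Assume (S), and suppose that some $U(\cdot,y)$ is not quasiconcave. Apply Lemma 2.2 with $G$ the open set of regular points where $L_U\ne0$. Let $\Sigma$ be the hypersurface of those $x\in A$ with $U(x,y_0)=U(x_0,y_0)$.

For $x\in\Sigma$, Lemma 2.3 forbids $U_y(x,y_0)\cdot w>0>U_y(x_0',y_0)\cdot w$. Hence $U_y(x,y_0)$ is parallel to the fixed nonzero vector $U_y(x_0',y_0)$. For $w\in\ker U_y(x_0,y_0)$, it follows that $U_y(\cdot,y_0)\cdot w=0$ on $\Sigma$. Differentiating along $\Sigma$ gives $L_U=0$ at $(x_0,y_0)$, a contradiction. Exchanging the players gives quasiconvexity in $y$. $\square$

We return to general games. Until Theorem 2.6, assume that $u,v$ are $C^\infty$, that (S) holds, and that some $u(\cdot,y)$ is not quasiconcave. Assume also that the open set $G$ of regular points where both reduced forms have rank at least two is dense.

Take $A,A',B$ from Lemma 2.2. After shrinking $B$, there is an open interval $C$ containing $u(x_0,y_0)$ such that the hypersurfaces
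$$\Sigma_{y,c}=\{x\in A:u(x,y)=c\},\qquad \Sigma'_{y,c}=\{x\in A':u(x,y)=c\}$$
are nonempty for all $(y,c)\in B\times C$.

**Lemma 2.5.** *For each $(y,c)\in B\times C$, the lines*
$$\ell(x)=u_y(x,y)+\mathbb R\,v_y(x,y),\qquad x\in\Sigma_{y,c}\cup\Sigma'_{y,c},$$
*have a common point $P(y,c)\in\mathbb R^m$. Moreover, the vectors $v_y(x,y)$ with $x\in\Sigma_{y,c}$ span at least three dimensions, and the same holds for $\Sigma'_{y,c}$.*

*Proof.* Regard the lines as projective lines, and let $\mathcal L,\mathcal L'$ be the families coming from $\Sigma_{y,c},\Sigma'_{y,c}$. By Lemma 2.3, every line of $\mathcal L$ meets every line of $\mathcal L'$.

On either hypersurface, the direction map $x\mapsto[v_y(x,y)]\in\mathbb P^{m-1}$ has a differential of the same rank as $L_v$, hence at least two. This proves the last assertion, and shows that neither family lies in a plane.

Suppose that $\mathcal L'$ contains skew lines $\ell_1,\ell_2$. It then contains a line $\ell_3\neq\ell_1$ so close to $\ell_1$ that it is skew to $\ell_2$. The common transversals of $\ell_1,\ell_2$ form a smooth surface, parametrized by $\ell_1\times\ell_2$. The direction map of $\Sigma_{y,c}$ factors through this surface and has rank at least two. So $\mathcal L$ contains all lines joining $O_1$ to $O_2$, for some nonempty open sets $O_i\subset\ell_i$.

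Fix $q\in O_2$. The lines joining $q$ to $O_1$ meet $\ell_3$ at distinct points, since $q\notin\ell_3$. Thus $\ell_3$ lies in the plane spanned by $q$ and $\ell_1$. Two choices of $q$ give two planes whose intersection is $\ell_1$. Hence $\ell_3=\ell_1$, a contradiction.

The lines of $\mathcal L'$ therefore meet pairwise. As they are not coplanar, they have a common point $P$. A line that missed $P$ and met all of them would span with $P$ a plane containing them all. So the lines of $\mathcal L$ also pass through $P$. Finally, $P$ is not at infinity, because the lines are not all parallel. $\square$

On $O=\{(x,y)\in(A\cup A')\times B:u(x,y)\in C\}$, Lemma 2.5 defines a function $a$ by
$$u_y(x,y)-a(x,y)\,v_y(x,y)=P(y,u(x,y)). \tag{2.4}$$
Since $v_y\ne0$, the function $a$ is smooth along each $\Sigma_{y,c}$ and $\Sigma'_{y,c}$. Differentiating (2.4) along these hypersurfaces and restricting to $F$ gives $L_u=aL_v$. This formula shows that $a$ is smooth on $O$ and never zero. Then $P$ is smooth, because $(x,y)\mapsto(y,u)$ is a submersion.

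Given $x\in\Sigma_{y,c}$, choose $x'\in\Sigma'_{y,c}$ with $v_y(x',y)$ not parallel to $v_y(x,y)$. Subtracting the two instances of (2.4) and applying Lemma 2.3, we get $a(x,y)>0$.

We claim that the form $\theta=dc-P(y,c)\cdot dy$ on $B\times C$ is integrable. Put $\Theta=\theta\wedge d\theta$, fix $(y,c)$, and let $x\in\Sigma_{y,c}$. By (2.4), the restriction of $\theta$ to the graph of $u(x,\cdot)$ is $a\,d_yv$, so the restriction of $\Theta$ to this graph is zero. The tangent space of the graph at $(y,c)$ is the kernel of
$$\theta^x=dc-u_y(x,y)\cdot dy.$$
Therefore $\theta^x\wedge\Theta=0$ at $(y,c)$. Also $\theta\wedge\Theta=0$, and $\theta-\theta^x=a\,v_y(x,y)\cdot dy$. Letting $x$ vary and using Lemma 2.5, we obtain four independent covectors whose wedge products with $\Theta$ vanish. A nonzero $3$-form admits at most three, so $\Theta=0$.

By the Frobenius theorem, near $(y_0,u(x_0,y_0))$ there is a smooth $\Psi$ with $d\Psi=\Psi_c\,\theta$ and $\Psi_c>0$. For $\Phi=\Psi(y,u)$ we get, near $(x_0,y_0)$,
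$$\Phi_x=\Psi_c\,u_x,\qquad \Phi_y=\Psi_c\,(u_y-P)=\Psi_c\,a\,v_y.$$
So $\Phi$ is a local potential. The players may be exchanged, and we arrive at the local form of the alternative.

**Theorem 2.6.** *Let $u,v$ be $C^\infty$, and suppose that the regular points at which both reduced forms have rank at least two are dense. If (S) holds, then the game is quasiconcave or has a local potential.*

We now make the potential global. Until Theorem 2.10, assume only that $u,v$ are real analytic, that $u_{xy}$ and $v_{xy}$ have rank at least four everywhere, and that a local potential exists on some open set $O$.

Let $Z$ be the closed set of nonregular points. Near any point, four components of $u_x$ have independent differentials, and so do four components of $v_y$. Thus $Z$ lies locally in the union of two submanifolds of codimension four. The same holds for the holomorphic extensions of $u,v$ to a small complex polydisc $\Delta$ about any point. We will use Riemann's second extension theorem: a holomorphic function on the complement in $\Delta$ of an analytic set of codimension at least two extends holomorphically to $\Delta$.

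**Lemma 2.7.** *There is a positive analytic function $a$ on $X\times Y$ with the following properties. The form*
$$\omega=u_x\cdot dx+a\,v_y\cdot dy$$
*satisfies $\omega\wedge d\omega=0$. Each component $g$ of $u_y-av_y$ satisfies $g_x\wedge u_x=0$, and each component $h$ of $v_x-u_x/a$ satisfies $h_y\wedge v_y=0$.*

*Proof.* At a regular point, real or complex, the vectors $u_{x_i}e_j-u_{x_j}e_i$ span $E$, and the analogous vectors formed from $v_y$ span $F$. Evaluate $u_{xy}$ and $v_{xy}$ on all pairs of these vectors. This gives two analytic vector valued functions $f_u,f_v$, both nonzero at regular points.

By (2.1), $f_u\wedge f_v=0$ on $O$, hence on $X\times Y$ and on each $\Delta$. So $f_u=af_v$ defines a holomorphic function $a$ without zeros on the regular points of $\Delta$. Both $a$ and $1/a$ extend to $\Delta$. We obtain a real analytic function $a$ without zeros on $X\times Y$. It equals $\sigma/\rho$ on $O$, so it is positive everywhere.

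On $O$ we have $\omega=d\Phi/\rho$, which gives the first identity. The others hold on $O$ by (2.1) and its counterpart for the second player. All of them extend by analyticity. $\square$

The local part of the next lemma is a known composite function theorem (see Malgrange [13]). We include a proof.

**Lemma 2.8.** *Let $g$ be an analytic vector valued function on $X\times Y$ whose components satisfy $g_x\wedge u_x=0$. Then $g=\hat g(y,u)$, where $\hat g$ is analytic on an open set $\Omega\subset Y\times\mathbb R$ whose section $\Omega_y$ is, for each $y$, an interval containing $u(X,y)$.*

*Proof.* We first work in a polydisc $\Delta$ about a point $z_0=(x_0,y_0)$. Let $Z_1=\{u_x=0\}\subset\Delta$. Off $Z_1$, define $Dg$ by $g_x=(Dg)u_x$, and extend it holomorphically to $\Delta$. Near a point outside $Z_1$ we can write $g=\gamma(y,u)$, and then $Dg=\gamma_c(y,u)$. So the operation can be iterated, and Cauchy's estimates give
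$$|D^kg|\le K^{k+1}k!\qquad(k\ge0) \tag{2.5}$$
on each compact subset of $\Delta\setminus Z_1$, with $K$ depending on the subset.

Choose a complex line through $z_0$ that is not contained in $Z_1$, and in it a small disc centered at $z_0$ whose boundary misses $Z_1$. The maximum principle on small translates of this disc gives (2.5) on a neighborhood of $z_0$. Hence
$$\Gamma(z,s)=\sum_{k\ge0}D^kg(z)\,\frac{s^k}{k!}$$
is holomorphic near $(z_0,0)$, and $\Gamma_x=\Gamma_su_x$. It follows that $\Gamma(x,y,c-u(x,y))$ does not depend on $x$. It defines a real analytic germ $\hat g_{z_0}$ at $(y_0,u(z_0))$, with $g=\hat g_{z_0}(y,u)$ near $z_0$. This germ is unique, since $(x,y)\mapsto(y,u)$ is a submersion on a dense set.

Now fix $y$, and let $\mathcal G_y$ be the space of germs of analytic functions of $m+1$ variables at points of $\{y\}\times\mathbb R$, with the sheaf topology. It is Hausdorff, and its projection to $\mathbb R$ is a local homeomorphism. This projection is injective on each path component. Indeed, two distinct points of a path component are joined by an arc, and a locally injective continuous real function on an arc is strictly monotone.

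By uniqueness, $x\mapsto\hat g_{(x,y)}$ is a continuous map from $X$ to $\mathcal G_y$. Let $\Omega_y$ be the projection of the path component containing its image. This is an open interval. For $c\in\Omega_y$, let $\hat g(y,c)$ be the value of the unique germ of that component over $c$.

It remains to check that $\Omega$ is open and $\hat g$ is analytic. Take a compact interval in $\Omega_y$ containing $u(x_0,y)$. The germs along it belong to one analytic function on a product neighborhood $V\times C$, with $C$ an open interval. For $y'$ near $y$, this function represents $\hat g_{(x_0,y')}$. Hence $C\subset\Omega_{y'}$, and the function agrees with $\hat g$ on $\{y'\}\times C$. $\square$

We also need Haefliger's theorem ([9]; see [2, Chapter VII]). It states that if a $C^2$ foliation of codimension one has a null-homotopic closed transversal, then some loop in a leaf has a holonomy germ that is the identity on one side of the base point but is not the identity germ. The following consequence goes back to [9, 10].

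**Lemma 2.9.** *Let $W$ be a connected, simply connected open subset of a Euclidean space. Suppose that $W$ is covered by the domains of $C^\infty$ submersions to $\mathbb R$, any two of which are related near each common point by an increasing analytic diffeomorphism. Then there is a continuous $H:W\to\mathbb R$ that is locally a strictly increasing function of each of these submersions.*

*Proof.* The submersions define a transversely oriented foliation with analytic holonomy. By Haefliger's theorem it has no closed transversal. So no leaf meets a foliation chart in two plaques, since otherwise a path in the leaf and a transverse segment in the chart could be deformed into a closed transversal.

The leaf space is thus an oriented one-dimensional manifold, possibly not Hausdorff, covered by countably many intervals. A weighted sum of Lebesgue measures on these intervals gives a finite Borel measure $\mu$ on the leaf space that has no atoms and is positive on nonempty open sets. In each foliation chart, the distribution function of $\mu$ is continuous and strictly increasing in the transverse variable. Two such functions differ by a locally constant function. Since $W$ is simply connected, there is a global $H$ that differs locally from each of them by a constant. $\square$

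Apply Lemma 2.8, and its counterpart for the second player, to the functions in Lemma 2.7. We get connected open sets $\Omega_1\subset Y\times\mathbb R$ and $\Omega_2\subset X\times\mathbb R$, and analytic maps $P,Q$ on them, with
$$u_y-av_y=P(y,u),\qquad v_x-u_x/a=Q(x,v).$$
Put $\theta_1=dc-P\cdot dy$ and $\theta_2=dc-Q\cdot dx$. Their pullbacks under $(y,u)$ and $(x,v)$ are $\omega$ and $\omega/a$. These two maps are submersions off $Z$. So $\theta_i\wedge d\theta_i=0$ on an open subset of $\Omega_i$, and hence on all of $\Omega_i$.

A first integral of $\omega$ alone would not suffice, since it need not compare different components of a level set of $u(\cdot,y)$. We add two variables so that every profitable deviation becomes a transverse path. Choose a smooth function $\chi$ with $\chi(t)=0$ for $t\le1$, $\chi(t)>0$ for $t>1$, and $\chi(2)=1$. On $X\times Y\times\mathbb R^2$ define
$$\Pi_1(x,y,s,t)=\big(y,\ u(x,y)+\chi(t)s\big),\qquad \Pi_2(x,y,s,t)=\big(x,\ v(x,y)+\chi(-t)s\big).$$
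The open set $\widehat W=\Pi_1^{-1}(\Omega_1)\cap\Pi_2^{-1}(\Omega_2)$ contains $\{s=0\}$ and is star-shaped in $s$, so it is contractible. Let
$$W=\widehat W\setminus\{(x,y,s,t):(x,y)\in Z,\ |t|\le1\}.$$
The removed set is relatively closed and lies in countably many submanifolds of codimension four. By general position, $W$ is connected and simply connected.

The map $\Pi_1$ is a submersion on $W_1=W\cap\{t>-1\}$, because $\chi(t)>0$ or $u_x\neq0$ at each point. Likewise, $\Pi_2$ is a submersion on $W_2=W\cap\{t<1\}$. On $W_i$ consider the functions $\psi\circ\Pi_i$, where $\psi$ is a local analytic function on $\Omega_i$ with $d\psi$ a positive multiple of $\theta_i$.

Two such functions with the same $i$ are locally related by an increasing analytic diffeomorphism. So are two with different $i$, because on $W_1\cap W_2$ both are analytic functions of $(x,y)$ whose differentials are positive multiples of $\omega\neq0$. Let $H$ be given by Lemma 2.9, and define the continuous function
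$$\Phi(x,y)=H(x,y,0,2),\qquad (x,y)\in X\times Y.$$

If $(x,y)\notin Z$, the path $t\mapsto(x,y,0,t)$ lies in a leaf. Since $Z$ is nowhere dense, continuity gives
$$\Phi(x,y)=H(x,y,0,-2)\quad\text{for all }(x,y). \tag{2.6}$$
Given $x_0,x_1\in X$ and $y\in Y$, put $x_\tau=(1-\tau)x_0+\tau x_1$ and $c_\tau=(1-\tau)u(x_0,y)+\tau u(x_1,y)$. The path
$$\tau\mapsto\big(x_\tau,\ y,\ c_\tau-u(x_\tau,y),\ 2\big),\qquad 0\le\tau\le1,$$
lies in $W$ and joins $(x_0,y,0,2)$ to $(x_1,y,0,2)$. Its image under $\Pi_1$ is $(y,c_\tau)$, and $\theta_1$ takes the constant value $c_1-c_0$ on the velocity of this image. Thus $\Phi(x_1,y)-\Phi(x_0,y)$ has the sign of $u(x_1,y)-u(x_0,y)$. By (2.6), the same argument at $t=-2$ applies to $v$. So $\Phi$ is a continuous ordinal potential on $X\times Y$.

Our main result now follows.

**Theorem 2.10.** *Let $X,Y$ be open and convex. Let $u,v$ be real analytic on $X\times Y$, with $u_{xy}$ and $v_{xy}$ of rank at least four at every point. The following are equivalent.*

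1. *There is an equilibrium on every product of two compact segments.*
2. *There is an equilibrium on every product of two nonempty compact convex sets.*
3. *The game is quasiconcave or has a continuous ordinal potential on $X\times Y$.*

*Proof.* Assume (1). Regular points are dense, and at each of them both reduced forms have rank at least two. By Theorem 2.6 the game is quasiconcave or has a local potential. In the second case, the construction above gives a continuous ordinal potential. So (3) holds.

A continuous quasiconcave game on compact convex sets has an equilibrium [3, 4, 6], and a maximizer of an ordinal potential is an equilibrium. Thus (3) implies (2), which contains (1). $\square$

*Remark 2.11.* The rank hypothesis is typical when $n,m\ge7$. The matrices of rank at most three then have codimension $(n-3)(m-3)>n+m$. Hence, for any analytic $u$ and almost every matrix $M$, the mixed Hessian of $u+x\cdot My$ has rank at least four everywhere.

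## 3. EXAMPLES

**Example 1.** Theorem 2.4 needs its hypothesis on $L_U$. Take
$$U(x,y)=(|x|^2-1)(|y|^2-1).$$
On compact convex sets the two factors range over compact intervals, and $(s,t)\mapsto st$ has a saddle point on every compact rectangle. So $U$ has a saddle point under all compact convex constraints. Yet $U(\cdot,y)$ is not quasiconcave when $|y|>1$. Here $L_U=0$ at every regular point.

**Example 2.** Rank two cannot be lowered to one in Theorem 2.6, and rank four cannot be lowered to two in Theorem 2.10. We do not know whether rank three is enough in the latter.

Let $X=(0,\infty)^2$ and $Y=\mathbb R^2$. Let $r=r(x)$ be the positive root of $r^2+x_1r=x_2$, and put
$$u=x\cdot y+|x|^2,\qquad v=x_1\big(y_1+r(x)y_2\big).$$
The payoffs are analytic, both mixed Hessians are invertible, and the game is not quasiconcave. A direct computation shows that both reduced forms are nonzero on the dense set where $(y+2x)\cdot(1,r)\neq0$.

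We first check that there is an equilibrium on every compact convex $A\times B$. By approximation, we may assume that $B$ has a smooth boundary of positive curvature. Let $y(t)$ maximize $y_1+ty_2$ over $B$. Then $y_1'+ty_2'=0$ and $y_2'>0$. Choose $k$ with $k'(t)=t^2y_2'(t)$. We have
$$\frac{\partial}{\partial t}\big[u(x,y(t))-k(t)\big]=(x_2-tx_1-t^2)\,y_2'(t),$$
so for $t>0$ the bracket is largest exactly at $t=r(x)$. Let $(x,t)$ maximize the bracket over $A\times r(A)$. Then $x$ is a best response to $y(t)$. Also $t=r(x)$, so $y(t)$ is a best response to $x$.

Next, there is no local potential. By (2.1), one would make the lines
$$u_y+\mathbb Rv_y=\{\xi\in\mathbb R^2:\xi_2=r\xi_1+r^2\}$$
concurrent along small level arcs of $u(\cdot,y)$. At most two such lines pass through any point. So $r$ would be constant on these arcs, and $L_v$ would vanish on an open set, which is false.

Finally, there is no ordinal potential on $X\times Y$. Take the noncollinear points $x^1=(1,2)$, $x^2=(1,6)$, $x^3=(2,15)$, for which $r(x^j)=j$. With superscripts modulo three, choose points $y^j$ satisfying
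$$y^j-y^{j+1}=t_j(-j,1)\quad(j=1,2,3),\qquad (t_1,t_2,t_3)=(1,-2,1).$$
Against $x^j$, the second player is indifferent between $y^j$ and $y^{j+1}$. The three gains $u(x^j,y^j)-u(x^{j-1},y^j)$ add up to $\sum_j t_jj^2=2$. A common translation of the $y^j$ makes two of these gains zero. We obtain a cycle of five indifferent moves and one profitable move, which an ordinal potential does not allow.

**Example 3.** Analyticity cannot be replaced by smoothness in Theorem 2.10. Identify $\mathbb R^4$ with $\mathbb C^2$, let $X=\{|x|<10\}$ and $Y=\mathbb R^4$, and fix a unit vector $e$. Choose a smooth $b$ with $0\le b\le\frac12$, vanishing for $|x|\ge1$, such that $b(0)=0$ and $b(\pm e/2)=\frac12$. Choose a smooth $\vartheta$ equal to $0$ on $[0,5]$ and to $\pi$ on $[6,10]$. Put
$$N(x)=\tfrac1{10}\exp\big(i\vartheta(|x|)\big)\,x,\qquad u=x\cdot y-\tfrac12|x|^2+b(x),\qquad v=N(x)\cdot y-\tfrac12|y|^2.$$
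Both mixed Hessians are invertible, since $N$ is a diffeomorphism onto the open unit ball. The function $u(\cdot,0)$ is not quasiconcave. On $\{\pm7e\}\times\{\pm e\}$ the game is matching pennies, so it has no ordinal potential.

Let $A,B$ be compact and convex, with nearest point projections $\pi_A,\pi_B$, and put $y_0=\pi_B(0)$. The best response to $x$ is $\pi_B(N(x))$, which lies within distance one of $y_0$. Any best response $x$ to $y$ satisfies
$$|x-\pi_A(y)|^2\le2b(x)\le1.$$
In particular, it equals $\pi_A(y)$ whenever $|\pi_A(y)|>2$.

If $|\pi_A(y_0)|>3$, a Brouwer fixed point of $\pi_A\circ\pi_B\circ N$ therefore gives an equilibrium. If $|\pi_A(y_0)|\le3$, replace $N(x)$ by $x/10$. The new game has the ordinal potential $u-5|y|^2$, and hence an equilibrium $(x,y)$ on $A\times B$. The same estimates give $|x|\le5$. So $N(x)=x/10$, and $(x,y)$ is an equilibrium of the original game.

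## 4. THE ALTERNATIVE ON SEGMENTS FAILS FOR THREE PLAYERS

The implication from (1) to (3) in Theorem 2.10 does not extend to three players. Let them choose $x,y,z\in\mathbb R^4$ and maximize
$$\begin{aligned}u_1&=x\cdot(y+z)+|x|^2,\\ u_2&=y\cdot(x+z)-\tfrac12|y|^2,\\ u_3&=z\cdot(x-y)-\tfrac12|z|^2.\end{aligned}$$
The mixed Hessian of each payoff, in its owner's variable and either other variable, is plus or minus the identity. The first payoff is not quasiconcave in $x$. For $x=0$ and $y,z\in\{\pm e\}$, the other two players play matching pennies, so there is no ordinal potential.

Now confine the players to three segments, the first being $[x,x']$. By concavity, players 2 and 3 have an equilibrium $(y,z)$ when player 1 is held at $x$, and an equilibrium $(y',z')$ when player 1 is held at $x'$. Adding their four first order inequalities gives
$$(x'-x)\cdot\big((y'+z')-(y+z)\big)\ \ge\ |y'-y|^2+|z'-z|^2\ \ge\ 0.$$
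So the gain of player 1 from switching from $x$ to $x'$ is at least as large against $(y',z')$ as against $(y,z)$.

Since $u_1$ is convex in $x$, only the two endpoints need to be compared. If the gain against $(y,z)$ is nonpositive, then $(x,y,z)$ is an equilibrium. Otherwise $(x',y',z')$ is one. The game thus has an equilibrium on every product of three segments.
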